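# Worst-case accuracy of an ODE approach to the star discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao and Wu proposed to approximate the star discrepancy $D$ of $N$ points in $[0,1)^d$ by integrating a softmax ODE and rounding its equilibria. We show how far the accuracy they observed can be guaranteed. Our examples assume initial data with nearly uniform distribution functions, which their Dirichlet sampling produces with high probability when $N$ is large. The examples apply to every temperature schedule, to forward Euler steps of size at most one, and to greedy rounding at any time. For every fixed $d\ge3$, there are point sets with $D\ge5^{-d}$ on which the reported value tends to zero as $N\to\infty$. For every $\kappa>0$, in sufficiently high fixed dimension and for large $N$, one can even have $D\ge1-\kappa$ and a reported value of at most $N^{-1+\kappa}$. In the plane, there are sets on which only $O(D^2)$ is reported. We prove a matching lower bound $cD^2$ for the variant which, for both open and closed boxes, rounds the uniform state and one stable equilibrium at each dyadic temperature between $1/N$ and $1$. From nearly uniform initial data, the worst-case ratio of this variant is $N^{-1/2}$, up to a factor $O(\sqrt{\ln N})$.

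## 1 Introduction

We study the approximation of the star discrepancy
$$
D=\sup_{u\in[0,1]^d}\Big|\prod_{j=1}^d u_j-\frac{|U\cap[0,u)|}{N}\Big| \tag{1.1}
$$
of an $N$-point set $U\subset[0,1)^d$. Computing $D$ is NP-hard [5], and the classical exact algorithm needs $O(N^{1+d/2})$ operations [4]. Heuristics such as threshold accepting [6] are therefore used in practice.

Shao and Wu [13] expressed $D$ through two multiple choice polynomial programming (MCPP) problems, one for open boxes and one for closed boxes. To each they applied the system
$$
\frac{\mathrm d y^{(j)}}{\mathrm dt}=-y^{(j)}+\sigma\big(\Phi^{(j)}(y)/T\big),\qquad j\in[d]. \tag{1.2}
$$
Here $y^{(j)}$ is a probability vector on the choices for the $j$-th side of the box, $\Phi^{(j)}$ is the gradient in this block of the objective to be maximized, $T$ is the temperature, and $\sigma_i(z)=e^{z_i}/\sum_ke^{z_k}$. They gave conditions under which an equilibrium yields a local optimum. On 36 good lattice point sets, they obtained at least $0.91$ of the values found by threshold accepting.

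The system (1.2) is a form of mean-field annealing [12], and is known in game theory as the logit dynamics [8]. The low-temperature results of [14, 15] concern local optimality for generic objectives and do not bound the value reached. For problem (1.1), Clément et al. [3] found experimentally that general-purpose continuous optimizers often lose to random search. We know of no earlier worst-case analysis of Eq. (1.2) for the star discrepancy.

We obtain the following results. The examples in (1) and (2) concern initial data with nearly uniform distribution functions, and the operations of Definition 2.1. These include arbitrary temperature schedules, Euler steps of size at most one, and greedy rounding.

1. For fixed $d\ge3$ there is no guarantee in terms of $D$ alone. The reported value can be $O\big((\ln N)^{d-2}N^{-(d-2)/(d-1)}\big)$ while $D\ge5^{-d}$. In high fixed dimension it can be $N^{-1+\kappa}$ while $D\ge1-\kappa$ (Theorem 4.2). The latter gap is nearly the widest conceivable, because always $1/(2N)\le D\le1$.
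2. For $d=2$, the reported value can be $O(D^2)$ (Theorem 5.1). Conversely, if stable equilibria of both problems are rounded at $O(\log N)$ temperatures, together with the uniform states, a value of at least $cD^2$ is always found (Theorem 5.2).
3. For fixed $d\ge3$, Dirichlet initial data with concentration parameter $\alpha$ allow a guarantee independent of $N$ when $\alpha N$ is bounded, and allow none when $\alpha N\to\infty$ (Section 6). The value used in [13] is $\alpha=0.01$.

Our examples add a faint "decoy" to a large hidden discrepancy. The decoy confines the iterates to a polytope on which the hidden part is almost invisible. For $d\ge3$ we use the flatness of a product of three or more centered factors, an effect familiar from tensor PCA [2]. The planar guarantee resembles the inequality of Niederreiter, Tichy and Turnwald [11], which bounds the $L^2$ discrepancy below by $cD^2$. Stability, however, controls only a weighted operator norm, and the weights may suppress the very boxes one is looking for. We overcome this by comparing the open-box and closed-box equilibria.

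Section 2 specifies the operations allowed, and Section 3 develops the construction. Sections 4 and 5 treat $d\ge3$ and $d=2$, respectively. Section 6 examines the initial data, and Section 7 lists what remains open.

## 2 The ODE approach: Values and reachable states

Sort the $j$-th coordinates of $U$ as $\bar u_{1j}\le\dots\le\bar u_{Nj}$, breaking ties arbitrarily, and put $\bar u_{N+1,j}=1$. Let $\pi_{ij}$ be the rank of the $i$-th point in coordinate $j$. The two objectives of [13, Section 6] are
$$
\begin{aligned}
\delta^+(s)&=\prod_j\bar u_{s_jj}-\tfrac1N\#\{i:\pi_{ij}<s_j\ \forall j\},&&s\in[N+1]^d,\\
\delta^-(s)&=\tfrac1N\#\{i:\pi_{ij}\le s_j\ \forall j\}-\prod_j\bar u_{s_jj},&&s\in[N]^d.
\end{aligned}
$$
It is shown there that $D=\max\{\max\delta^+,\max\delta^-\}$. Both counts lie between the numbers of points in the open and the closed box. Hence $|\delta^\pm|\le D$. Also,
$$
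0\le\delta^++\delta^-\le d/N\quad\text{on }[N]^d. \tag{2.1}
$$

Write $n=N+1$ or $n=N$ according to the problem. A *state* $y$ consists of $d$ probability vectors on $[n]$. The objective at $y$ is the expectation of $\delta^\pm(s)$ for independent $s_j\sim y^{(j)}$, and $\Phi_i^{(j)}(y)$ is the same expectation with $s_j$ fixed to $i$. Define
$$
\operatorname{val}(y)=\max_{j,i}\Phi^{(j)}_i(y).
$$
This number lies between the objective at $y$ and $D$. Greedy rounding, begun in the best block, turns $y$ into a box whose objective is at least $\operatorname{val}(y)$.

**Definition 2.1 (reachable states).** A probability vector $z$ is a *response* to $f\in\mathbb R^n$ if $f_i>f_{i'}$ implies $z_i\ge z_{i'}$. A *step* from $y$ replaces each $y^{(j)}$ by $(1-\tau_j)y^{(j)}+\tau_jz^{(j)}$, where $\tau_j\in[0,1]$ and $z^{(j)}$ is a response to $\Phi^{(j)}(y)$. We denote by $\mathcal R(y_0)$ the smallest closed set that contains $y_0$ and is preserved by all steps.

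This is a weak form of the monotonicity used for quantal responses [7]. Euler steps of size at most one are steps, at any temperature. Consequently $\mathcal R(y_0)$ contains the trajectories of Eq. (1.2) for all piecewise constant or continuous positive schedules, and their limits. Greedy updates are steps too. So is the preliminary rounding of [13, Section 4.3], which replaces each block of an equilibrium by the uniform distribution on its largest entries. An upper bound for $\operatorname{val}$ on $\mathcal R(y_0)$ therefore covers any combination of these operations.

We measure the distance of a state from the uniform one by
$$
\operatorname{dist}(y)=\max_{j,s}\Big|\sum_{i\le s}y^{(j)}_i-\frac sn\Big|.
$$
For a function $g$ on $[0,1]$ with total variation $V(g)$, write $z[g]=\sum_iz_ig(i/n)$. Summation by parts gives
$$
\Big|y^{(j)}[g]-\int_0^1g\Big|\le V(g)\big(\operatorname{dist}(y)+1/n\big). \tag{2.2}
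$$

If the blocks of $y_0$ are independent symmetric Dirichlet vectors with parameter $\alpha$, then
$$
\Pr\big(\operatorname{dist}(y_0)>t\big)\le\frac{8d}{t}\,e^{-\alpha nt^2/2},\qquad t\ge2/n. \tag{2.3}
$$
Indeed, each partial sum is a Beta variable, and is sub-Gaussian with variance proxy at most $1/(4(\alpha n+1))$ [9]. It thus deviates from its mean by more than $t/2$ with probability at most $2e^{-\alpha nt^2/2}$. By monotonicity, it suffices to control the at most $4/t$ indices divisible by $\lfloor tn/2\rfloor$.

## 3 Construction details

In Sections 3, 4 and 5.1, we take $d\ge2$ and $N\ge3$, and put $\epsilon_N=(\ln N)^{d-1}/N$. We write $\partial=\partial_1\cdots\partial_d$ for the mixed derivative.

### 3.1 From a function to a point set

We first show that the two objectives can be prescribed up to a small error.

**Proposition 3.1.** *Let $M$ be continuous on $[0,1]^d$ and multiaffine on each box of a finite product grid. Suppose that $M$ vanishes at $(1,\dots,1)$ and whenever a coordinate is $0$. Put $\gamma_j(t)=t+M(1,\dots,t,\dots,1)$, with $t$ in position $j$, and assume that almost everywhere*
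$$
\tfrac12\le\gamma_j'\le2,\qquad \partial M(t)\le\prod_j\gamma_j'(t_j).
$$
*Then there is an $N$-point set for which*
$$
\delta^\pm(s)=\pm M(s/n)+O(\epsilon_N),\qquad D=\max|M|+O(\epsilon_N).
$$
*The implied constants depend only on $d$ and the number of boxes.*

*Proof.* The function $\prod_j\gamma_j(t_j)-M(t)$ is the distribution function of a probability measure $\mu$. This measure has uniform marginals, and its density is constant on each box.

For every $N'\ge2$, the $N'$-point Hammersley set has counting error $O((\ln N')^{d-1})$ on anchored boxes [10, Chapter 3]. In each half-open grid box $Q$, place an affine copy of such a set with $N\mu(Q)+O(1)$ points, using $N$ points in total. The resulting set $V$ approximates $\mu$ within $O(\epsilon_N)$ on every open or closed anchored box. Since the marginals are uniform, its sorted coordinates satisfy $v_{sj}=s/n+O(\epsilon_N)$.

Let $U$ be the image of $V$ under $(\gamma_1,\dots,\gamma_d)$. This map preserves ranks, so
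$$
\delta^\pm(s)=\pm M(v_{s_11},\dots,v_{s_dd})+O(\epsilon_N).
$$
Both claims follow because $M$ is $3$-Lipschitz in each coordinate. ∎

### 3.2 The decoy

Fix an integer $J\ge4$, and divide $(0,1]$ into the cells $Q_i=((i-1)/J,i/J]$. Let $\chi(t)=\min\{1,Jt\}$. Let $\psi$ vanish at the cell endpoints and be a symmetric tent on each cell, with heights
$$
0,\quad4,\quad-(J+1),\quad1,\quad\dots,\quad1.
$$
The heights sum to zero, so $\int\psi=0$. The decoy is
$$
W(t)=\sum_{j=1}^d\psi(t_j)\prod_{l\ne j}\chi(t_l).
$$
Our point sets will realize $M=\eta W+H$, with $\eta>0$ small. If $H(1,\dots,t,\dots,1)=0$ in every position, then $\gamma_j(t)=t+\eta\psi(t)$. The inequalities in Proposition 3.1 then hold for small $\eta$, provided $\sup\partial H<1$.

When treating $\delta^-$, we replace $\psi$ by $-\psi$ throughout. For either sign, one of the cells $Q_2,Q_3$ carries a tent of height at least $4$; we call it the *peak cell*.

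Suppose that every block of $y$ satisfies $y^{(l)}[\chi]\ge1/4$ and $y^{(l)}[\psi]\ge-m$, where $m>0$. The contribution of $\eta W$ to $\Phi^{(j)}_i(y)$ is then
$$
a\,\psi(i/n)+b\,\chi(i/n),\qquad a\ge4^{1-d}\eta,\quad b\ge-dm\eta. \tag{3.1}
$$
Here $b\chi=b$ outside $Q_1$, and $b\chi\le b+dm\eta$ on $Q_1$.

### 3.3 Responses to the decoy

Let $\mathcal F$ be the space of continuous functions that are affine on each cell, vanish on $Q_1\cup Q_2\cup Q_3$, and have integral zero. Every response to a slightly perturbed decoy is nearly orthogonal to $\mathcal F$.

**Proposition 3.2.** *Let $n\ge6J$ and $0\le\beta\le1/(3J)$. Suppose that, for some $a>0$ and $b\in\mathbb R$,*
$$
|f_i-b-a\psi(i/n)|\le\beta a\quad(i/n\notin Q_1),\qquad f_i\le b+a\quad(i/n\in Q_1).
$$
*Then, with $C$ depending only on $J$, every response $z$ to $f$ satisfies:*

1. $z[\chi]\ge1/4$, *and* $z_i\le3J/n$ *whenever* $i/n\in Q_1$;
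2. $z[\psi]\ge-C/n$;
3. $|z[\phi]|\le C(\beta+1/n)\|\phi\|_\infty$ *for all* $\phi\in\mathcal F$.

*Proof.* Normalize to $a=1$ and $b=0$, and identify the index $i$ with the point $i/n$. The vector $z$ is a convex combination of the uniform distributions on its nonempty superlevel sets. All the conclusions are convex conditions, so we may assume that $z$ is uniform on one such set $S$. With $\theta=\min_Sf$, the definition of a response gives
$$
\{f>\theta\}\subseteq S\subseteq\{f\ge\theta\}.
$$

If $\theta>3/2$, then $S$ avoids $Q_1$ and $\psi>1$ on $S$. Thus $S$ lies in the peak cell, where $\chi=1$ and $\phi=0$, and all the conclusions hold.

Now let $\theta\le3/2$. Then $S$ contains all grid points of $\{\psi\ge2\}$. This interval has length at least $1/(2J)$, so it contains at least $n/(3J)$ grid points. The cell $Q_1$ contains at most $n/J$. This proves (1).

If $\theta<-\beta$, then $S$ contains every grid point where $\psi>0$. Hence $\sum_S\psi\ge\sum_{i=1}^n\psi(i/n)\ge-O(1)$. If $\theta\ge-\beta$, then $\psi\ge-2\beta$ on $S$, and $\sum_S\psi\ge2n/(3J)-2\beta n\ge0$. Dividing by $|S|\ge n/(3J)$ proves (2).

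On $Q_4,\dots,Q_J$, the set $S$ differs from $\{\psi>\theta\}$ only at points where $|\psi-\theta|\le\beta$. There are $O(\beta n+1)$ such grid points, since $|\psi'|=2J$ on these cells. The set $\{\psi>\theta\}$ occupies the same fraction of each of these cells, and is symmetric about each center. As $\phi$ is affine on each cell, its integral over this set is that fraction of $\int\phi=0$. Comparing the sum with the integral gives $|\sum_S\phi|=O(\beta n+1)\|\phi\|_\infty$, which proves (3). ∎

## 4 Application to dimension three and higher

A function built from several copies of some $\phi\in\mathcal F$ has a very small gradient at nearly uniform states. The decoy can keep this gradient small forever.

**Proposition 4.1.** *Fix $k\ge3$ and $\phi\in\mathcal F$. Let $H$ be a finite linear combination of products $\prod_jg_j(t_j)$, where the $g_j$ are continuous, piecewise linear and zero at $0$. Suppose that at least $k$ factors of each product equal $\phi$, that $H(1,\dots,t,\dots,1)=0$ in every position, and that $\sup\partial H<1$.*

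*Then there are $c,C>0$ with the following property. Whenever $\epsilon_N^{1/(k-1)}\le m\le c$, there is an $N$-point set with $D\ge\max|H|-Cm^{k-2}$ such that, in both problems,*
$$
\operatorname{dist}(y_0)\le cm\quad\Longrightarrow\quad\operatorname{val}\le Cm^{k-2}\ \text{ on }\mathcal R(y_0).
$$

*Proof.* Put $\eta=\Gamma m^{k-2}$. We choose $\Gamma$ large first, and $c$ small afterwards. Realize $M=\eta W+H$ by Proposition 3.1; this gives the bound on $D$. Consider the polytope $K$ of probability vectors satisfying
$$
z[\chi]\ge\tfrac14,\qquad z[\psi]\ge-m,\qquad|z[\phi]|\le m.
$$
Since $1/n\le m^2\le cm$, Eq. (2.2) shows that $y_0\in K^d$.

Let $y\in K^d$. In $\Phi^{(j)}(y)$, each product occurring in $H$ supplies at least $k-1$ factors $y^{(l)}[\phi]$. The realization error is $O(\epsilon_N)=O(m^{k-1})$. Hence $\Phi^{(j)}(y)$ differs from the expression (3.1) by at most $C_1m^{k-1}$, with $C_1$ independent of $\Gamma$.

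For small $m$, Proposition 3.2 therefore applies with $\beta=4^{d-1}C_1m/\Gamma$. Taking $\Gamma$ large and then $c$ small, its conclusions put every response in $K$. Thus the closed convex set $K^d$ is preserved by all steps, and contains $\mathcal R(y_0)$. On $K^d$ we have $\operatorname{val}\le O(\eta)+C_1m^{k-1}$, as required. ∎

**Theorem 4.2.** *The following statements hold simultaneously for the open-box and closed-box problems.*

*(a) For every $d\ge3$ there are $c,C>0$ such that, whenever $\epsilon_N^{1/(d-1)}\le m\le c$, some $N$-point set has $D\ge5^{-d}$ and satisfies*
$$
\operatorname{dist}(y_0)\le cm\quad\Longrightarrow\quad\operatorname{val}\le Cm^{d-2}\ \text{ on }\mathcal R(y_0).
$$

*(b) For every $\kappa\in(0,1)$ there is $d_0$ such that, for each $d\ge d_0$ and all sufficiently large $N$, some $N$-point set has $D\ge1-\kappa$ and satisfies*
$$
\operatorname{dist}(y_0)\le N^{-1/3}\quad\Longrightarrow\quad\operatorname{val}\le N^{-1+\kappa}\ \text{ on }\mathcal R(y_0).
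$$

*Proof.* (a) Take $J=19$. Let $\phi$ vanish on the first three cells, and have slopes $1,-1,1$ on the next four, eight and four cells. Then $\phi\in\mathcal F$, $\phi(1)=0$ and $\max\phi=4/19$. The function $H=\frac9{10}\prod_j\phi(t_j)$ satisfies Proposition 4.1 with $k=d$. For $d\ge3$, its maximum $\frac9{10}(4/19)^d$ exceeds $5^{-d}$.

(b) We take a function with a large maximum, and multiply it by factors that hide it. Put $\theta=\kappa/5$, and choose $p\ge2$ with $(1-\theta)^p\le\theta$. Let $\mu$ be the mixture of the uniform distributions on $[0,1-\theta]^p$ and $[1-\theta,1]^p$, with weights $1-\theta$ and $\theta$. Set
$$
G(t)=\prod_{j=1}^pt_j-\mu([0,t]).
$$
The marginals of $\mu$ are uniform, so $G(1,\dots,t,\dots,1)=0$. Moreover,
$$
-\theta^{-p}\le\partial G\le1,\qquad|G(1-\theta,\dots,1-\theta)|\ge1-2\theta.
$$

For a large integer $q$, put $J=q^4$, $r=q^3$ and $\ell=3/J$. Define
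$$
g(t)=(t-\ell)_+,\qquad\tilde g(t)=g\big(\min\{t,1-q^{-2}\}\big),\qquad\lambda=\frac{\int\tilde g}{\int g}=1-\frac{q^{-4}}{(1-\ell)^2}.
$$
Then $\phi=\tilde g-\lambda g$ belongs to $\mathcal F$. Consider
$$
F(t_1,\dots,t_r)=\prod_{j=1}^r\lambda g(t_j)-\prod_{j=1}^r\tilde g(t_j).
$$
After substituting $\tilde g=\lambda g+\phi$ and expanding, every remaining product contains $\phi$. The mixed derivative $\partial F$ takes only the values $0$, $\lambda^r$ and $\lambda^r-1$. As $q\to\infty$,
$$
\lambda^r\to1,\qquad F(1,\dots,1)=\lambda^r(1-\ell)^r-(1-\ell-q^{-2})^r\to1.
$$

Fix $k\ge5$ with $1/(k-1)<\kappa$. Choose $q$ so large that $1-\lambda^r\le\theta^p$ and $F(1,\dots,1)^k\ge1-\theta$. On $d_0=p+kr$ coordinates, let
$$
H=(1-\theta)\,G\otimes F^{\otimes k}.
$$
The mixed derivative of $F^{\otimes k}$ lies in $[-\theta^p,1]$, so $\partial H\le1-\theta$. The factor $G$ ensures that $H(1,\dots,t,\dots,1)=0$. Finally, $\max|H|\ge(1-\theta)^2(1-2\theta)\ge1-4\theta$.

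For $d>d_0$, multiply $H$ by the additional coordinates, which preserves these properties. Now apply Proposition 4.1 with $m=\epsilon_N^{1/(k-1)}$. For large $N$ we have $cm\ge N^{-1/3}$ and $Cm^{k-2}\le N^{-1+\kappa}\le\theta$. ∎

**Remark 4.3.** Take $m=\epsilon_N^{1/(d-1)}$ in (a), and fix $\alpha>0$. By Eq. (2.3), the hypothesis on $y_0$ in either part fails with probability smaller than every power of $1/N$. Polynomially many restarts therefore do not help.

## 5 Application to the plane

### 5.1 Point sets on which only the square is found

For $d=2$, we hide the discrepancy in a thin strip. The decoy fixes the sign of $y^{(2)}[\psi]$, up to a small error, so that the strip never becomes attractive.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, whenever $\sqrt{(\ln N)/N}\le m\le c$, some planar $N$-point set has $m/20\le D\le m$ and satisfies, in both problems,*
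$$
\operatorname{dist}(y_0)\le cm\quad\Longrightarrow\quad\operatorname{val}\le Cm^2\ \text{ on }\mathcal R(y_0).
$$

*Proof.* Take $J=4$, so that $|\psi'|\le40$. Let $\rho(t)=(m-|t-1/8|)_+$, which is supported in $Q_1$. Set
$$
H(t)=-\tfrac1{80}\rho(t_1)\psi(t_2),\qquad\eta=\Gamma m^2,
$$
again choosing $\Gamma$ large and then $c$ small. We have $\partial H\le1/2$ and $\max|H|=m/16$, and the number of grid boxes does not depend on $m$. Proposition 3.1 realizes $M=\eta W+H$ with error $O(m^2)$, and gives the bounds on $D$. Replacing $\psi$ by $-\psi$ turns $M$ into $-M$, so the following argument covers both problems.

Let $K$ be the polytope of probability vectors satisfying
$$
z[\chi]\ge\tfrac14,\qquad z[\psi]\ge-m,\qquad z[\rho]\le24m^2.
$$
Eq. (2.2) gives $y_0\in K^2$. For $y\in K^2$, up to errors $O(m^2)$ independent of $\Gamma$,
$$
\begin{aligned}
\Phi^{(1)}&=\eta\,y^{(2)}[\chi]\,\psi+\eta\,y^{(2)}[\psi]\,\chi-\tfrac1{80}y^{(2)}[\psi]\,\rho,\\
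\Phi^{(2)}&=\big(\eta\,y^{(1)}[\chi]-\tfrac1{80}y^{(1)}[\rho]\big)\psi+\eta\,y^{(1)}[\psi]\,\chi.
\end{aligned}
$$
In both lines, the coefficient of $\psi$ lies in $[\eta/8,\eta]$, and that of $\chi$ is at least $-m\eta$. The term containing the function $\rho$ in the first line is supported in $Q_1$ and is at most $m^2/80$.

Proposition 3.2 thus applies with $\beta=O(1/\Gamma)$. Every response satisfies the first two constraints of $K$, and also
$$
z[\rho]\le12(m^2+2m/n)\le24m^2.
$$
Hence $\mathcal R(y_0)\subseteq K^2$. The displayed formulas give $\operatorname{val}=O(\eta)$ on this set. ∎

### 5.2 A matching guarantee

Call an equilibrium of Eq. (1.2) *stable* if its Jacobian, on the tangent space of the states, has no eigenvalue with positive real part. Such equilibria exist at every temperature: any maximizer of the objective plus $T$ times the entropy is one.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $d=2$, and let $\mathcal T$ be a finite set of temperatures meeting $[t,2t]$ for every $t\in[1/N,1]$. For each of the two problems, take the uniform state and, for every $T\in\mathcal T$, any stable equilibrium. The largest value $\eta$ of these states satisfies*
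$$
\eta\ge\max\Big\{cD^2,\frac1{2N+1}\Big\}.
$$
*In particular, $\eta/D\ge\sqrt{c/(2N+1)}$.*

We begin with some preparations. Let $A^\pm$ be the matrix of $\delta^\pm$, and write $u_s=\bar u_{s1}$ and $v_t=\bar u_{t2}$. The row and column averages of $A^\pm$ are the gradient entries at the uniform state, so they are at most $\eta$.

The last row of $A^+$ has sum $\sum_{t\le N}v_t+1-(N+1)/2$. The last row of $A^-$ has sum at least $(N+1)/2-\sum_{t\le N}v_t$. Adding these gives $(2N+1)\eta\ge1$.

It remains to prove $D\lesssim\sqrt\eta$, where $\lesssim$ and $O(\cdot)$ now involve only absolute constants. We may assume that $\eta$ is smaller than a suitable absolute constant, and that $D\ge\sqrt\eta$.

By Eq. (2.1), the upper bounds on the averages of one matrix give lower bounds for the other. The extra row of $A^+$ is covered by $A^+_{N+1,t}\ge A^+_{N,t}-1/N$, and likewise the extra column. Therefore
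$$
\text{all row and column averages of }A^\pm\text{ are }O(\eta). \tag{5.1}
$$

Equip $[N]$ with normalized counting measure, with inner product $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_1$ and $\|\cdot\|=\|\cdot\|_2$. Define $(B\zeta)(s)=\frac1N\sum_{t\le N}A^+_{st}\zeta(t)$, and put
$$
T_*=(D\eta^2)^{1/3}\in[\eta^{5/6},\eta^{2/3}].
$$
A single equilibrium controls $B$ outside a fraction $O(\eta/T)$ of the rows and columns. The key point is that using both problems squares this fraction.

**Proposition 5.3.** *For each $T\in\mathcal T\cap[T_*,1]$, there are sets $R_T,S_T\subseteq[N]$ with $O(N\eta^2/T^2)$ elements such that*
$$
|\langle\xi,B\zeta\rangle|\lesssim T\|\xi\|\,\|\zeta\| \tag{5.2}
$$
*whenever $\xi$ vanishes on $R_T$ and $\zeta$ vanishes on $S_T$.*

*Proof.* First, consider one of the chosen equilibria $(x,y)$, for $A=A^\pm$ and a temperature $T\ge\eta^{6/7}$. Put
$$
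g=\eta-Ay,\qquad h=\eta-A^\top x,\qquad p=1-e^{-g/T},\qquad q=1-e^{-h/T}.
$$
The vectors $g,h$ are nonnegative by the definition of $\eta$, and their averages are $O(\eta)$ by Eq. (5.1). Since $0\le p\le g/T$ and $0\le q\le h/T$, the averages of $p,q$ are $O(\eta/T)$. The equilibrium equations therefore read
$$
x=\frac{1-p}{NZ_1},\qquad y=\frac{1-q}{NZ_2},\qquad Z_1,Z_2\in[\tfrac12,2].
$$
Substituting these into $g,h$, and using Eqs. (2.1) and (5.1), we obtain pointwise on $[N]$
$$
Z_2g=\pm Bq+O(\eta),\qquad Z_1h=\pm B^\top p+O(\eta). \tag{5.3}
$$

Second, we use stability. Let $\Sigma_x=\operatorname{diag}(x)-xx^\top$. Apart from $-1$, the eigenvalues of the Jacobian are $-1\pm\omega/T$, where $\omega$ runs through the singular values of $\Sigma_x^{1/2}A\Sigma_y^{1/2}$. All these singular values are thus at most $T$. A vector $\xi_0$ with zero sum equals $\Sigma_x(\xi_0/x)$. Hence, for $\xi_0,\zeta_0$ with zero sums,
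$$
|\xi_0^\top A\zeta_0|\le T\Big(\sum_s\xi_{0,s}^2/x_s\Big)^{1/2}\Big(\sum_t\zeta_{0,t}^2/y_t\Big)^{1/2}. \tag{5.4}
$$

Let $\xi,\zeta$ be functions on $[N]$ supported in $\{g\le T\}$ and $\{h\le T\}$, extended by zero if $n=N+1$. On these supports we have $x_s,y_t\ge1/(2eN)$, $|Ay|\le T$ and $|A^\top x|\le T$. Also $|x^\top Ay|\le\eta+x^\top g\lesssim\eta$.

Write $\xi/N=\xi_0+ax$ and $\zeta/N=\zeta_0+by$, where $\xi_0,\zeta_0$ have zero sums. Then $|a|\le\|\xi\|$ and $\sum\xi_{0,s}^2/x_s\le2e\|\xi\|^2$, and similarly for $\zeta$. We have
$$
\frac{\xi^\top A\zeta}{N^2}=\xi_0^\top A\zeta_0+\frac bN\xi^\top Ay+\frac aNx^\top A\zeta-ab\,x^\top Ay.
$$
Each term is $O(T\|\xi\|\|\zeta\|)$, the first by Eq. (5.4). In view of Eq. (2.1), this proves Eq. (5.2) for functions supported in $\{g\le T\}$ and $\{h\le T\}$.

Third, we bound the complementary sets. Use the equilibrium for $A^+$ at the given $T\ge T_*$. Use also the equilibrium for $A^-$ at some $T'\in\mathcal T\cap[\lambda T,2\lambda T]$, and mark its quantities by primes. Here $\lambda\le1/2$ is an absolute constant to be fixed below. For small $\eta$, such a $T'$ exists and is at least $\eta^{6/7}$.

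Evaluating $\langle p',Bq\rangle$ in two ways with Eq. (5.3) gives
$$
Z_2\langle p',g\rangle+Z_1'\langle h',q\rangle=O(\eta^2/T').
$$
Both terms on the left are nonnegative. Treating $\langle p,Bq'\rangle$ in the same way, we get
$$
\langle p',g\rangle+\langle q',h\rangle\lesssim\eta^2/T'. \tag{5.5}
$$

Split $p=p_0+p_1$, where $p_1$ is the restriction of $p$ to $\{g'>T'\}$. Split $q=q_0+q_1$ using $\{h'>T'\}$. On these sets $p'>1/2$ and $q'>1/2$, respectively. Eq. (5.5) thus implies
$$
\langle p_1,g\rangle+\langle q_1,h\rangle\lesssim\frac{\eta^2}{T'},\qquad\|p_1\|_1+\|q_1\|_1\lesssim\frac{\eta^2}{TT'}. \tag{5.6}
$$
Since $g\ge Tp$, Eq. (5.3) yields
$$
\tfrac T2\|p_0\|^2\le Z_2\langle p_0,g\rangle=\langle p_0,Bq_0\rangle+\langle B^\top p,q_1\rangle-\langle p_1,Bq_1\rangle+O(\eta^2/T).
$$
The first term on the right is $O(T'\|p_0\|\|q_0\|)$, by the second step applied to the primed equilibrium. The second is $O(\eta^2/T')$, by Eqs. (5.3) and (5.6). The third is at most $D\|p_1\|_1\|q_1\|_1$ in absolute value. Adding the symmetric estimate for $q_0$ gives
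$$
T\big(\|p_0\|^2+\|q_0\|^2\big)\lesssim T'\|p_0\|\|q_0\|+\frac{\eta^2}{T'}+\frac{D\eta^4}{(TT')^2},
$$
with a constant independent of $\lambda$.

Fix $\lambda$ small enough to absorb the first term. Using $T^3\ge D\eta^2$, Eq. (5.6) and $p_1,q_1\le1$, we conclude that
$$
\|p\|^2+\|q\|^2\lesssim\eta^2/T^2.
$$
Take $R_T=\{s\le N:g_s>T\}$ and $S_T=\{t\le N:h_t>T\}$. Since $p>1/2$ on $R_T$ and $q>1/2$ on $S_T$, these sets have the stated size. ∎

We now decompose a rectangle dyadically towards its boundary. Large pieces are controlled by Proposition 5.3, and small pieces by their area.

*Proof of Theorem 5.2.* Put $u_0=v_0=0$. The average of row $s$ of $A^+$ is $u_s\bar v-c_s$, where $\bar v$ is the mean of $v_1,\dots,v_{N+1}$ and
$$
c_1=0,\qquad0\le c_{s+1}-c_s\le1/N,\qquad c_{N+1}=1/2.
$$
Eq. (5.1) first gives $\bar v\ge1/4$, and then
$$
u_{s'}-u_s\lesssim(s'-s)/N+\eta,\qquad0\le s<s'\le N+1. \tag{5.7}
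$$
The same holds for $v$.

Define a signed measure on $\{0,\dots,N\}^2$ by
$$
\Delta(\{(s,t)\})=(u_{s+1}-u_s)(v_{t+1}-v_t)-\tfrac1N\#\{i:(\pi_{i1},\pi_{i2})=(s,t)\}.
$$
We call the first term the *area*; it bounds $\Delta$ from above. We have $A^+_{st}=\Delta([0,s)\times[0,t))$, and the total mass of $\Delta$ is zero. The complement of an anchored rectangle is a disjoint union of two rectangles. Hence, by Eq. (2.1),
$$
D\le2\max_{I,I'}\Delta(I\times I')+2/N, \tag{5.8}
$$
where $I,I'$ range over integer intervals.

Let $w_k=2^{-k}$ for $0\le k\le L$, where $L$ is the largest integer with $w_L\ge\sqrt\eta$. Put
$$
t_k=\max\{\Gamma\eta/\sqrt{w_k},\,T_*\},
$$
and choose $T_k\in\mathcal T\cap[t_k,2t_k]$. For small $\eta$ these temperatures exist and lie in $[T_*,1]$. If the absolute constant $\Gamma$ is large enough, $R_{T_k}$ and $S_{T_k}$ each have at most $Nw_k/20$ elements.

Given $I=[a,b)$, define random intervals $I_k$ as follows. If $b-a\le2Nw_k$, let $I_k$ be empty. Otherwise let $I_k=[a_k,b_k)$, where $a_k$ and $b_k$ are uniform among the integers in
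$$
(a+Nw_k/2,\ a+Nw_k]\quad\text{and}\quad[b-Nw_k,\ b-Nw_k/2),
$$
respectively, that avoid $\bigcup_{k\le i\le L}R_{T_i}$. This union has at most $Nw_k/10$ elements. Since $Nw_k\ge1/(3\sqrt\eta)$ is large, each endpoint has at least $Nw_k/4$ choices, all in $[N]$.

These intervals satisfy $\varnothing=I_0\subseteq I_1\subseteq\dots\subseteq I_L\subseteq I$. Moreover, $I\setminus I_k$ consists of at most two intervals, with at most $2Nw_k$ elements in total. Define $I'_l\subseteq I'$ independently in the same way, using the sets $S_{T_i}$.

Let $\xi_k$ be the density of $b_k$ minus that of $a_k$, or zero if $I_k$ is empty. Define $\zeta_l$ similarly. Then $\|\xi_k\|\lesssim w_k^{-1/2}$ and $\|\zeta_l\|\lesssim w_l^{-1/2}$. These functions vanish on the exceptional sets belonging to $T_{\max(k,l)}$. Proposition 5.3 gives
$$
|\mathbb E\,\Delta(I_k\times I'_l)|=|\langle\xi_k,B\zeta_l\rangle|\lesssim\frac{t_{\max(k,l)}}{\sqrt{w_kw_l}}.
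$$

For $1\le k,l\le L$, let $P_{kl}=(I_k\setminus I_{k-1})\times(I'_l\setminus I'_{l-1})$. By inclusion–exclusion, $\mathbb E\,\Delta(P_{kl})$ obeys the same bound. By Eq. (5.7), the area of $P_{kl}$ is $O(w_kw_l)$. For $k\ge l$, it follows that
$$
\mathbb E\,\Delta(P_{kl})\lesssim\min\Big\{w_kw_l,\frac{\eta}{w_k\sqrt{w_l}}\Big\}+\min\Big\{w_kw_l,\frac{T_*}{\sqrt{w_kw_l}}\Big\}.
$$
For fixed $l$, the two entries of the first minimum are geometric sequences in $k$ that cross at height $\sqrt\eta\,w_l^{1/4}$. Summing this minimum over $k$, and then over $l$, gives $O(\sqrt\eta)$. The second minimum is at most $T_*^{2/3}$. The pairs with $k<l$ are symmetric.

The part of $I\times I'$ outside $I_L\times I'_L$ has area $O(\sqrt\eta)$. Combining these estimates with Eq. (5.8), we arrive at
$$
D\lesssim\sqrt\eta+(D\eta^2)^{2/9}\ln^2(1/\eta).
$$
If the first term dominates, we are done. Otherwise $D\lesssim\eta^{4/7}\ln^{18/7}(1/\eta)\lesssim\sqrt\eta$. ∎

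**Remark 5.4.** For fixed $\alpha$, take $m$ to be a large multiple of $\sqrt{(\ln N)/N}$ in Theorem 5.1. By Eq. (2.3), the ratio achieved from Dirichlet initial data is then $O(\sqrt{(\ln N)/N})$ with high probability. Theorem 5.2 matches this up to the logarithmic factor.

The stability assumption is natural. The entropy-regularized objective is an analytic Lyapunov function [8], and the standard Łojasiewicz [1] and center-stable manifold arguments give convergence to a stable equilibrium from almost all initial data. Our proofs do not use this fact.

Rounding at every temperature is a modification of [13], where only the final equilibrium is rounded. We do not prove the guarantee for final rounding alone.

## 6 The concentration of the initial data

A Dirichlet vector with fixed $\alpha$ has mostly tiny entries, yet its distribution function becomes uniform as $N$ grows. Theorem 4.2(a) with a small fixed $m$, together with Eq. (2.3), shows more. If $d\ge3$ and $\alpha N\to\infty$, then for every $\kappa>0$ there are sets with $D\ge5^{-d}$ on which the probability of reporting more than $\kappa$ tends to zero. The following elementary bound shows that the condition $\alpha N\to\infty$ cannot be weakened.

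**Proposition 6.1.** *For every $N$-point set and every $\alpha>0$, in at least one of the two problems, Dirichlet initial data have objective at least $D/(16d)$ with probability at least*
$$
\big(D/(8d^2)\big)^d\,(32d^2)^{-d\alpha N}.
$$

*Proof.* Put $\gamma=D/(4d)$. We first show that, in one of the problems, a fraction at least $(\gamma/(2d))^d$ of the vertices $s$ have objective at least $\gamma/2$.

Suppose that $\delta^-(s)\ge\gamma$ for some $s$. Then every $s_j\ge\gamma N$. Lowering an index by one loses at most $1/N$, so we may lower each index by any integer amount up to $\gamma N/(2d)$. This proves the claim in this case.

Otherwise $D=\delta^+(s)$ for some $s$. Put $k=\lfloor\gamma N\rfloor$. The inequality $\delta^-<\gamma$ implies $\bar u_{N+1-k,j}\ge1-2\gamma$. Let the $j$-th index range over the $k+1$ consecutive integers starting at $\min\{s_j,N+1-k\}$. Raising it loses at most $\gamma$, and lowering it loses at most $2\gamma$. All resulting vertices have objective at least $D/2$, and $(k+1)/(N+1)\ge\gamma/2$. This proves the claim again.

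Let $\theta=1/(32d^2)$. A size-biased entry of a Dirichlet vector has law $\operatorname{Beta}(1+\alpha,(n-1)\alpha)$, which stochastically dominates $\operatorname{Beta}(1,(n-1)\alpha)$. Each block therefore has an entry of at least $1-\theta$ with probability at least $\theta^{\alpha N}$. By symmetry, the position of this entry is uniform. When these positions form one of the vertices above, the objective is at least $\gamma/2-2Dd\theta=D/(16d)$. ∎

## 7 Conclusion and discussion

Started near the uniform state, the ODE approach has no accuracy guarantee in terms of $D$ alone once $d\ge3$. Changing the temperature schedule, or replacing softmax by another order-preserving response, does not repair this. In the plane, $D^2$ is the exact order that can be guaranteed when stable equilibria of both problems are rounded across temperatures. A concentration parameter of order $1/N$ restores a weak guarantee in every fixed dimension, by making the initial data behave like a random box.

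Our examples are asymptotic and are not lattice point sets, so they do not conflict with the experiments in [13]. Whether good lattice point sets admit a better guarantee remains open. So does the exact worst-case dependence on $N$ for fixed $d\ge3$. Our analysis also leaves out Euler steps larger than one, which the adaptive rule of [13] permits and which can leave the simplex, and the preliminary rounding of states that are not equilibria.
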